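\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\ba}{\bar\alpha}
\newcommand{\GAP}{\mathrm{GAP}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\title{Backward Conformal Prediction without Label Traversal\\ via Telescoping E-Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward Conformal Prediction (BCP) constrains the size of a prediction set and reports a data-dependent miscoverage level. When the size rule depends on the $n$ calibration points, the symmetric parameterization of Liu, Zeng and Wei keeps this level valid by traversing the label space $\cY$, which takes $n|\cY|$ fits of the rule for every test point. We show that $\log_2 n$ fits, shared by all test points, are enough. We construct a telescoping e-variable that is exactly valid for every rule. If one calibration point changes the prediction set with probability at most $\beta\ge 1/n$, its coverage gap is $O(\beta\log(1/\beta))$. We then determine the best gap that any valid method can achieve with $q\ge\log_2(1/\beta)$ fits, with or without traversal: it is $\Theta\big(\beta+\beta\log^2(1/\beta)/q\big)$. Thus $\Theta(\log^2(1/\beta))$ fits are necessary and sufficient for a gap of the optimal order.
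\end{abstract}

\section{Introduction}

A prediction set is useful only if it is small enough to act on. Conformal Prediction \citep{vovk2005} controls coverage and lets the size vary. Backward Conformal Prediction (BCP) \citep{gauthier2025backward} lets the user impose the size, and uses an e-variable to report the miscoverage level that the data support. One of its attractions is that the size rule may itself be learned from the calibration set.

This freedom is expensive. A learned rule has seen the calibration labels, so its errors on them say little about the test point. Liu, Zeng and Wei \citep{liu2026} restore exchangeability in their method ST-BCP by a symmetric parameterization: each calibration point is scored by a rule fitted on the other points and on the test point with a candidate label. They note that the label space must then be traversed, and they list the assumptions needed for learned rules as a limitation. The known alternatives also have a cost. A single data split is cheap, but it certifies a different rule from the one deployed. Shortcuts based on algorithmic stability are valid only if a stability bound is known. We ask how many fits it takes to certify the fully trained rule, if the report must be \emph{valid for every rule} and \emph{tight for stable ones}.

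In this work, we show that the answer is polylogarithmic and does not depend on the label space. Our key idea is to hold out nested blocks of $1,2,4,\dots$ points, each containing the test point. The largest block measures the miscoverage of the least trained rule. Each smaller block only has to measure the \emph{change} from one rule to the next, and this change shrinks as fast as the block does. The product of the resulting ratios is the reciprocal of an exact e-variable, whether or not the rule is stable. No fit ever sees the test point.

We measure stability by the probability $\beta$ that one calibration point changes the prediction set. A rule based on $k$ nearest neighbors has $\beta\le 2k/n$. Our contributions are as follows.
\begin{enumerate}
\item We construct a telescoping e-variable and a closed-form miscoverage level. Both are valid under exchangeability alone and use at most $\log_2 n$ fits (Theorem~\ref{thm:valid}). The coverage gap is $O(\beta\log(1/\beta))$, with no Taylor approximation (Theorem~\ref{thm:gap}).
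\item We find the minimax coverage gap for every budget of at least $\log_2(1/\beta)$ fits (Theorem~\ref{thm:minimax}). The lower bound covers adaptive and randomized methods that may fit the rule on any datasets they like.
\item We identify what traversal buys. Our level exceeds one, and so makes no claim, with small probability. If this is forbidden, then $|\cY|-2$ fits are necessary to say anything even about a constant rule (Proposition~\ref{prop:traversal}).
\end{enumerate}

\section{Preliminaries}

We consider classification with a finite label space $\cY$. Write $Z_i=(X_i,Y_i)$ and $D_t=(Z_1,\dots,Z_t)$. The calibration set is $D_n$ and the test point is $Z_{n+1}$. We write $D^{-i}$ for $D_n$ without $Z_i$, and $\avg_B h=|B|^{-1}\sum_{i\in B}h(Z_i)$.

\textbf{Prediction Rules}: A \emph{rule} is a measurable map from a dataset $D$ and a feature $x$ to a set $C(D,x)\subseteq\cY$. It is \emph{symmetric} if it ignores the order of $D$. In BCP, $C(D,x)$ consists of the $\cT(D,x)$ labels with the smallest values of a fixed non-conformity score, and we call $\cT$ a \emph{size rule}. We also allow the score to be learned from $D$. The miss indicator and the conditional miscoverage are
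\[
M=\I\{Y_{n+1}\notin C(D_n,X_{n+1})\},\qquad \mu(D)=\P(Y\notin C(D,X)\mid D),
\]
where $(X,Y)$ is a fresh point.

\textbf{Backward Conformal Prediction}: A \emph{miscoverage level} $\ta\in(0,\infty]$ is computed from $D_n$ and $X_{n+1}$. It is \emph{post-hoc valid} \citep{koning2024,gauthier2025values} if
\begin{equation}\label{eq:valid}
\E[M/\ta]\le 1 .
\end{equation}
This is the exact guarantee behind BCP and ST-BCP. As usual for the reciprocal of an e-variable, $\ta$ may exceed one. We put $\ba=\min\{\ta,1\}$. The further statement $\P(M=1)\le\E[\ta]$ is derived in \citep{gauthier2025backward,liu2026} by a first-order Taylor approximation. Following the decomposition in \citep{liu2026}, we measure the looseness and the approximation error together by the \emph{coverage gap}
\[
\GAP=\big|\E[\ba]-\P(M=1)\big| .
\]

\textbf{Symmetric Parameterization}: With the indicator transformation of \citep{liu2026}, traversing all labels gives the level
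\begin{equation}\label{eq:full}
\ta^{\rm full}=\max_{y\in\cY}\frac1{n+1}\Big(1+\sum_{i=1}^n\I\big\{Y_i\notin C\big(D^{-i}\cup\{(X_{n+1},y)\},X_i\big)\big\}\Big).
\end{equation}
It is at least the leave-one-out (LOO) miss rate of all $n+1$ points. For a symmetric rule it therefore satisfies both \eqref{eq:valid} and $\P(M=1)\le\E[\ta^{\rm full}]$. It takes $n|\cY|$ new fits for each test point.

\textbf{Stability}: Validity will need no stability. For tightness, call a distribution $P$ and a symmetric rule \emph{$(\beta,\kappa)$-regular} if, for i.i.d.\ data from $P$ and all integers $n/2\le t\le n$,
\begin{equation}\label{eq:regular}
\P\big(C(D_t,X)\ne C(D_{t-1},X)\big)\le\beta,\qquad \kappa\le\mu(D_t)\le1-\kappa\quad\text{a.s.}
\end{equation}
The first condition is the classical hypothesis stability \citep{rogers1978,devroye1979}. It is an average over the data and involves no incorrectly labeled points. For a size rule with values in $[\cT_{\min},\cT_{\max}]$, the second condition holds once the top-$\cT_{\min}$ and top-$\cT_{\max}$ errors of the score lie in $[\kappa,1-\kappa]$. We treat $\kappa$ as a constant: $A\lesssim B$ means $A\le C_\kappa B$, and $\asymp$ means both directions.

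\section{Method}

Consider first a single split. We fit the rule without the last $m-1$ calibration points and count its misses $b$ on them. We report $(b+1)/m$ if its set at $X_{n+1}$ is contained in the deployed set, and $\infty$ otherwise. This is valid, with a gap of at most $1/m+2\beta m$, and the best $m$ gives order $\sqrt\beta$. The first term asks for a large block and the second for a small one. We use blocks of all sizes at once.

\subsection{The Telescoping E-Variable}

\textbf{Nested Blocks.} Fix $L\ge1$ with $2^L\le n/2$. For $0\le l\le L$, put
\[
n_l=n+1-2^l,\qquad B_l=\{n_l+1,\dots,n+1\}.
\]
Thus $B_l$ holds the last $2^l$ indices and $B_0=\{n+1\}$. Let $h_l\ge0$ be any score function learned from $D_{n_l}$. With the convention $0/0=0$, define
\begin{equation}\label{eq:E}
E=\prod_{l=1}^{L}\frac{\avg_{B_{l-1}}h_l}{\avg_{B_l}h_l}.
\end{equation}

\begin{theorem}\label{thm:valid}
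If $Z_1,\dots,Z_{n+1}$ are exchangeable, then $\E[E]\le1$, however the scores $h_l$ are learned from $D_{n_l}$.
\end{theorem}

The proof is in Appendix~\ref{app:valid}. If all $h_l$ equal one function $h$, the product telescopes to the usual conformal e-variable $h(Z_{n+1})/\avg_{B_L}h$. The theorem says that the score may be retrained along the way at no cost in validity. The learner need not be symmetric, so the $h_l$ can be checkpoints of a single pass over the data.

\textbf{Miscoverage Level.} Let $C_l=C(D_{n_l},\cdot)$, so that $C_0$ is the deployed rule. We take $h_l$ to be the miss indicator $f_l(x,y)=\I\{y\notin C_l(x)\}$, and set
\[
a_l=\sum_{i\in B_{l-1},\,i\le n}f_l(Z_i),\qquad b_l=\sum_{i\in B_l,\,i\le n}f_l(Z_i),\qquad J_l=\I\{C_l(X_{n+1})\subseteq C_0(X_{n+1})\}.
\]
Our level is
\begin{equation}\label{eq:level}
\ta=2^{-L}\prod_{l=1}^L\frac{b_l+J_l}{a_l+J_l},
\end{equation}
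with $\ta=\infty$ if a denominator vanishes. Algorithm~\ref{alg} summarizes the procedure.

\begin{corollary}\label{cor:valid}
The level \eqref{eq:level} satisfies \eqref{eq:valid} for every rule and all exchangeable data.
\end{corollary}

\begin{algorithm}[t]
\caption{Telescoping BCP}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Calibration set $D_n$, rule $C$, depth $L$
\STATE Fit $C_l=C(D_{n+1-2^l},\cdot)$ for $l=0,\dots,L$
\STATE Count the misses $a_l$ and $b_l$ for $l=1,\dots,L$
\FOR{each test feature $x$}
\STATE Compute $J_l=\I\{C_l(x)\subseteq C_0(x)\}$ for $l=1,\dots,L$
\STATE {\bfseries Output:} The set $C_0(x)$ and the level $\ta$ of Eq.~\eqref{eq:level}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Coverage Gap.} When all $J_l=1$, we can regroup \eqref{eq:level} as
\[
\ta=\frac{b_L+1}{2^L}\prod_{l=1}^{L-1}\frac{b_l+1}{a_{l+1}+1}.
\]
The $l$-th ratio compares $C_l$ and $C_{l+1}$ on the same $2^l$ points. These rules disagree with probability at most $\beta2^l$, so the ratio has error variance $O(\beta2^l/2^l)=O(\beta)$ at every scale.

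\begin{theorem}\label{thm:gap}
For every $(\beta,\kappa)$-regular pair, the level \eqref{eq:level} satisfies
\[
\GAP\lesssim\beta L+2^{-L},\qquad \E\big[(\ba-\mu(D_n))^2\big]\lesssim\beta L+2^{-L}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gap}. For $1/n\le\beta\le1/4$, the depth $L=\lfloor\log_2(1/\beta)\rfloor-1$ gives a gap of $O(\beta\log(1/\beta))$. The depth $L=\lfloor\log_2n\rfloor-1$ gives $O(\beta\log n)$ without knowledge of $\beta$. By the second bound, the level itself estimates the miscoverage of the deployed rule, so no separate LOO estimator is needed. That bound also gives $\P(\ta\ge1)\lesssim\beta L+2^{-L}$.

\subsection{The Optimal Number of Fits}

\textbf{Black-Box Procedures.} A \emph{$q$-fit procedure} receives $D_n$ and $X_{n+1}$. It submits at most $q$ datasets $D'$, receives the whole function $C(D',\cdot)$ for each, and outputs $\ta$. It may be adaptive and randomized, and the datasets may contain the test feature, candidate labels and invented points. It is \emph{valid} if \eqref{eq:valid} holds for all symmetric rules and all exchangeable data. For an infinite feature space and $|\cY|\ge4$, define
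\[
G(n,\beta,q)=\inf_{\text{valid $q$-fit procedures}}\ \ \sup_{(\beta,\kappa)\text{-regular pairs}}\GAP .
\]

\begin{theorem}\label{thm:minimax}
Let $0<\kappa\le1/8$, $1/n\le\beta\le1/4$ and $q\ge\log_2(1/\beta)$. Then
\[
G(n,\beta,q)\asymp\beta\Big(1+\frac{\log^2(1/\beta)}{q}\Big).
\]
The upper bound is attained by fitting only subsets of the calibration set, chosen without looking at the test point. The lower bound holds for every $q\ge1$.
\end{theorem}

The two bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. It follows that Algorithm~\ref{alg} is optimal up to a constant for its number of fits. It also follows that $\Theta(\log^2(1/\beta))$ fits are necessary and sufficient to reach the order $\beta$, which no method can improve, including \eqref{eq:full}.

\begin{remark}\label{rem:size}
The term $\beta\log^2(1/\beta)/q$ of the lower bound is proved for size rules with a fixed score, and it uses validity only under i.i.d.\ data. The term $\beta$ uses a learned score. When $\beta=O(1/n)$, a constant size rule already forces that term, so the whole theorem then holds within size rules.
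\end{remark}

\textbf{Removing the Logarithm.} For larger budgets we use a second observation (Lemma~\ref{lem:loo}). The ordinary LOO miss rate becomes post-hoc valid once it is floored and then inflated according to how many deletions change the set \emph{at the test feature}. This check needs no test label. Nested blocks give an unbiased estimate of the LOO miss rate from $O(\log(1/\beta))$ fits, and we combine independent copies of that estimate.

\textbf{Why the Square Appears.} In the lower bound, a rule changes its output on a fraction of order $\beta$ of the features at each step $u=1,\dots,1/\beta$ before the end of training. We make the change at step $u$ harmful by an amount proportional to $t/u$. The miscoverage then rises by order $\beta t\log(1/\beta)$. Yet any one fit, whatever it holds out, yields only $O(\beta t^2)$ information about this. A procedure with $q$ fits must pay for the perturbation with $t\asymp\log(1/\beta)/q$.

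\textbf{What Traversal Buys.} The level \eqref{eq:full} never exceeds one, and its mean bounds the miscoverage exactly, even for unstable rules. Each of these two properties requires traversal.

\begin{proposition}\label{prop:traversal}
Let $\cY=\{1,\dots,K\}$, ranked in this order, and let $q<K-2$. Suppose that a $q$-fit procedure satisfies $\E[M/\ba]\le1$ or $\P(M=1)\le\E[\ba]$ for all symmetric size rules and all exchangeable data. Then, for the constant rule $\cT\equiv2$, it reports $\ba=1$ almost surely whenever no calibration label equals $1$.
\end{proposition}

The proof is in Appendix~\ref{app:traversal}. The conclusion holds even if every label equals $2$, so that the rule never misses. Allowing a rare report above one is thus what removes the dependence on $|\cY|$.

\section{Comparison}

We report no experiments. Table~\ref{tab} compares the guarantees on the entropy size rule of \citep{gauthier2025backward,liu2026}, which sets the size from the labels of the $k$ nearest calibration points. Suppose that the embedding and the entropy bins are fixed in advance and that there are no distance ties. A given one of $t$ points is among the $k$ nearest with probability $k/t$, so $\beta=2k/n$ works in any metric space. If the embedding or the bins are fitted on the calibration set, $\beta$ may be larger, but validity is unaffected.

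\begin{table}[h]
\centering
\caption{Valid levels for the fully trained rule at $\beta=2k/n\le1/4$. Gaps are worst cases over regular pairs.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Fits & Refits per test point & Coverage gap\\
\midrule
Symmetric parameterization \eqref{eq:full} & $n|\cY|$ & yes & $\Omega(k/n)$\\
Single split & $2$ & no & $O(\sqrt{k/n})$\\
Algorithm~\ref{alg} & $\log_2(n/k)$ & no & $\Theta\big((k/n)\log(n/k)\big)$\\
Appendix~\ref{app:upper} & $\Theta(\log^2(n/k))$ & no & $\Theta(k/n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

BCP \citep{gauthier2025backward} builds on conformal e-prediction \citep{vovk2025} and post-hoc validity \citep{koning2024,gauthier2025values}. The closest work is ST-BCP \citep{liu2026}, from which we take the problem and the indicator score. Meghrazi and Li \citep{meghrazi2026} extend it to covariate shift for a fixed score and size. Cross-conformal e-prediction \citep{vovk2025,vovk2026} already avoids traversal by averaging split e-variables, all with one block size. We multiply across block sizes. For a prescribed level $\alpha$, the jackknife+ \citep{barber2021} uses $n$ fits and guarantees miscoverage $2\alpha$, and its minmax variant guarantees $\alpha$ with larger sets. Lemma~\ref{lem:loo} borrows its device of deleting pairs of points. Stable conformal methods \citep{ndiaye2022,lee2025} use few fits, but their validity rests on a known stability bound.

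Several ingredients come from elsewhere. Estimating a quantity through coupled differences is multilevel Monte Carlo \citep{giles2008}, and telescoping products of ratios are standard in approximate counting \citep{jerrum1986}. Testing checkpoints on later data is progressive validation \citep{blum1999}. The martingale behind Theorem~\ref{thm:valid} is of the kind used for sampling without replacement \citep{waudby2020}. Dyadic blocks appear in the analysis of stable algorithms \citep{bousquet2020} and in fast cross-validation of incremental learners \citep{joulani2015}. The variance bound for LOO in Appendix~\ref{app:upper} is due to Rogers and Wagner \citep{rogers1978}. Black-box lower bounds are known for testing stability \citep{kim2023} and algorithm performance \citep{luo2024}. To our knowledge, the e-variable \eqref{eq:E} and the trade-off in Theorem~\ref{thm:minimax} are new.

\section{Conclusion}

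A rule trained on the whole calibration set can be given an exactly valid and nearly tight miscoverage level from logarithmically many fits, none of which involves the test point. Squaring that number of fits is necessary and sufficient to match the best worst-case gap of any method, up to a constant.

\textbf{Limitations.} Tightness is proved for i.i.d.\ data and symmetric rules. The constants grow as $\kappa$ decreases and have not been optimized. The procedure of Appendix~\ref{app:upper} is tuned to $\beta$ and $\kappa$, although it stays valid if they are misspecified. We have not determined $G(n,\beta,q)$ for $q<\log_2(1/\beta)$.

\appendix

\section{Proof of Theorem~\ref{thm:valid} and Corollary~\ref{cor:valid}}\label{app:valid}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $\mathcal F_l$ be generated by $D_{n_l}$ and the multiset $\{Z_i:i\in B_l\}$. Then $\mathcal F_L\subseteq\dots\subseteq\mathcal F_0$. The $l$-th factor $E_l$ of \eqref{eq:E} is $\mathcal F_{l-1}$-measurable, while $h_l$ and $\avg_{B_l}h_l$ are $\mathcal F_l$-measurable. By exchangeability, each $Z_i$ with $i\in B_l$ is uniform on the multiset given $\mathcal F_l$. Hence $\E[\avg_{B_{l-1}}h_l\mid\mathcal F_l]=\avg_{B_l}h_l$, and so $\E[E_l\mid\mathcal F_l]\le1$. Since $E_{l+1},\dots,E_L$ are $\mathcal F_l$-measurable, conditioning successively on $\mathcal F_1,\dots,\mathcal F_L$ gives $\E[E]\le1$.
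\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:valid}]
With $h_l=f_l$, we have $E_l=2(a_l+f)/(b_l+f)$, where $f=f_l(Z_{n+1})\in\{0,1\}$. This is nondecreasing in $f$ because $a_l\le b_l$. If $M=1$, then $f_l(Z_{n+1})\ge J_l$ for every $l$. Therefore $M/\ta\le E$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

We use two elementary facts. First,
\begin{equation}\label{eq:cap}
0\le\min\{x',1\}-\min\{x,1\}\le1-x/x'\qquad\text{for }0<x<\infty,\ x\le x'\le\infty .
\end{equation}
Second, let $S=\sum_i\varepsilon_i$ and $Q=\sum_i\varepsilon_i^2$. Since $|\log(1+\varepsilon)-\varepsilon|\le\varepsilon^2$ for $|\varepsilon|\le1/2$,
\begin{equation}\label{eq:prod}
\prod_i(1+\varepsilon_i)^{\pm1}=1\pm S+O(S^2+Q)\qquad\text{if }S^2+Q\le1/4 .
\end{equation}

\begin{lemma}\label{lem:nested}
Let the $Z_i$ be i.i.d.\ from $P$, and let $K_0\subseteq\dots\subseteq K_L$ be index sets with $|K_l|\le2^l$. Let $\xi_l$ be a bounded function determined by the points outside $K_l$, with $\int\xi_l\,dP=0$ and $\E\int\xi_l^2\,dP\le2^lv_l$. Put $\lambda_l=2^{-l}\sum_{i\in K_l}\xi_l(Z_i)$. Then $\E\lambda_l^2\le v_l$ and $\E(\sum_l\lambda_l)^2\le6\sum_lv_l$.
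\end{lemma}

\begin{proof}
Reveal the points one at a time: those outside $K_L$ first, then $K_L\setminus K_{L-1}$, and so on. For $i\in K_l$, the function $\xi_l$ is known before $Z_i$ is revealed. So $\xi_l(Z_i)$ is a martingale difference, and terms with different $i$ are orthogonal. For $k\le l$, Cauchy--Schwarz gives
\[
|\E\lambda_k\lambda_l|\le2^{-k-l}\,2^k\sqrt{2^kv_k\,2^lv_l}\le2^{-(l-k)/2}(v_k+v_l)/2 .
\]
Now sum, using $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write $v=\beta L+2^{-L}$ and $\mu_l=\mu(D_{n_l})$, so that $\P(M=1)=\E\mu_0$.

\emph{Step 1: removing the test feature.} Let $\alpha^\circ$ be \eqref{eq:level} with every $J_l$ replaced by $1$, and let $\ba^\circ=\min\{\alpha^\circ,1\}$. Changing $J_l$ from $1$ to $0$ multiplies $1/\ta$ by a number in $[a_l/(a_l+1),1]$. By \eqref{eq:cap},
\[
0\le\ba-\ba^\circ\le\omega:=\sum_{l=1}^L\frac{1-J_l}{a_l+1}.
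\]
Stability gives $\P(J_l=0)\le\beta2^l$. Given $D_{n_l}$, the count $a_l$ is $\mathrm{Bin}(2^{l-1}-1,\mu_l)$. So Hoeffding's inequality gives $\P(a_l+1<\kappa2^{l-2})\le\exp(-\kappa^22^l/4)$. Thus
\[
\E\omega\le\sum_{l=1}^L\Big(\frac{4\beta}\kappa+\min\big\{\beta2^l,e^{-\kappa^22^l/4}\big\}\Big)\lesssim v,
\]
where we use the first entry of the minimum when $2^l\le4L/\kappa^2$ and the second otherwise. As also $(\ba-\ba^\circ)^2\le\omega$, it suffices to prove both bounds for $\ba^\circ$.

\emph{Step 2: factorization.} Put $b_0=0$, $f_{L+1}\equiv1$, $\mu_{L+1}=1$ and $a_{L+1}=2^L-1$. Then
\[
\alpha^\circ=\mu_0\prod_{l=0}^L(1+\varepsilon_l),\qquad 1+\varepsilon_l=\frac{(b_l+1)/\mu_l}{(a_{l+1}+1)/\mu_{l+1}} .
\]
Let $\Delta_l=\int|f_l-f_{l+1}|\,dP$ and $v_l=2^{-l}\E\Delta_l$. Then $v_l\le\beta$ for $l<L$ and $v_L\le2^{-L}$, so $\sum_lv_l\le v$. Define
\[
\xi_l=\frac{f_l}{\mu_l}-\frac{f_{l+1}}{\mu_{l+1}},\qquad \lambda_l=2^{-l}\sum_{i\in B_l,\,i\le n}\xi_l(Z_i),\qquad r_l=\varepsilon_l-\lambda_l .
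\]
We have $\int\xi_l\,dP=0$, $|\xi_l|\le1/\kappa$ and $\int\xi_l^2\,dP\lesssim\Delta_l$, the last because $|\mu_l-\mu_{l+1}|\le\Delta_l$.

\emph{Step 3: the remainders.} We claim that, with $m=2^l$,
\begin{equation}\label{eq:rem}
\big|\E[r_l\mid D_{n_l}]\big|\lesssim\Delta_l/m,\qquad \E[r_l^2\mid D_{n_l}]\lesssim\Delta_l/m^2 .
\end{equation}
Condition on $D_{n_l}$ throughout this step. Put
\[
w=\frac{a_{l+1}+1}{m\mu_{l+1}},\qquad z=\frac{a_{l+1}-(m-1)\mu_{l+1}}m,\qquad c=\frac1m\Big(\frac1{\mu_l}-\frac1{\mu_{l+1}}\Big).
\]
Then $|c|\lesssim\Delta_l/m$ and $\varepsilon_l=(\lambda_l+c)/w$, so
\[
r_l=\lambda_l(1/w-1)+c/w .
\]
For $l=L$ we have $w=1$, and \eqref{eq:rem} follows. Let $l<L$. Since $a_{l+1}$ is $\mathrm{Bin}(m-1,\mu_{l+1})$, we have $\|z\|_8+\|w-1\|_8\lesssim m^{-1/2}$. Also $1/w\le m$ and $\P(w<1/2)\le e^{-\kappa^2m/2}$, so $\|1/w\|_8\lesssim1$. Hence $\|1/w-1\|_4\lesssim m^{-1/2}$.

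Let $\mathcal G$ be generated by the values $f_{l+1}(Z_i)$ for $i\in B_l$, $i\le n$. It determines $w$ and $z$, and the points remain independent given $\mathcal G$. Given either value of $f_{l+1}(Z_i)$, the event $f_l(Z_i)\ne f_{l+1}(Z_i)$ has probability at most $\Delta_l/\kappa$. So the conditional variance of $\xi_l(Z_i)$ and the absolute value of its conditional mean are both $\lesssim\Delta_l$. That conditional mean is a centered function of a binary variable, so it equals $s\,(f_{l+1}(Z_i)-\mu_{l+1})$ with $|s|\lesssim\Delta_l$. Therefore
\[
\E[\lambda_l\mid\mathcal G]=sz,\qquad \E[\lambda_l^2\mid\mathcal G]\lesssim\Delta_l/m+\Delta_l^2z^2 .
\]
Multiply these by $1/w-1$ and $(1/w-1)^2$ respectively, and apply Cauchy--Schwarz with the moment bounds above. Together with $\|c/w\|_2\lesssim\Delta_l/m$, this proves \eqref{eq:rem}.

\emph{Step 4: second moments.} Let $S=\sum_l\varepsilon_l$ and $Q=\sum_l\varepsilon_l^2$. By \eqref{eq:rem}, $\sum_l\|r_l\|_2\lesssim\sum_l\sqrt{2^{-l}v_l}\le\sqrt{2v}$. With Lemma~\ref{lem:nested}, this gives $\E[S^2+Q]\lesssim v$. Next,
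\begin{equation}\label{eq:lin}
|\ba^\circ-\mu_0(1+S)|\lesssim S^2+Q .
\end{equation}
Indeed, if $S^2+Q$ is below a small constant depending on $\kappa$, then \eqref{eq:prod} applies, and $\alpha^\circ<1$ because $\mu_0\le1-\kappa$. Otherwise the left side is at most $1+|S|\lesssim S^2+Q$. Since $|\ba^\circ-\mu_0|\le1$, \eqref{eq:lin} yields $(\ba^\circ-\mu_0)^2\lesssim S^2+Q$. This proves the second bound of the theorem.

\emph{Step 5: the bias.} By \eqref{eq:lin}, it remains to show $|\E[\mu_0S]|\lesssim v$. Write
\[
\E[\mu_0\varepsilon_l]=\E[\mu_0\lambda_l]+\E[\mu_lr_l]+\E[(\mu_0-\mu_l)r_l].
\]
For $i\in B_l$ with $i\le n$, neither $\mu(D^{-i})$ nor $\xi_l$ depends on $Z_i$, so $\E[\mu(D^{-i})\xi_l(Z_i)]=0$. By symmetry and stability, $\E|\mu_0-\mu(D^{-i})|\le\beta$. Thus the first term is at most $\beta/\kappa$ in absolute value. The second is $O(v_l)$ by \eqref{eq:rem}. For the third, $\E(\mu_0-\mu_l)^2\le\E|\mu_0-\mu_l|\le\beta2^l$ and $\E r_l^2\lesssim2^{-l}v_l$, so it is $O(\sqrt{\beta v_l})=O(\beta+v_l)$. Summing over $l$ completes the proof.
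\end{proof}

\section{Proof of the Upper Bound in Theorem~\ref{thm:minimax}}\label{app:upper}

Define the LOO miss rate and the instability at the test feature by
\[
\psi=\frac1n\sum_{i=1}^n\I\{Y_i\notin C(D^{-i},X_i)\},\qquad \delta=\frac1n\sum_{i=1}^n\I\{C(D^{-i},X_{n+1})\ne C(D_n,X_{n+1})\}.
\]

\begin{lemma}\label{lem:loo}
For every symmetric rule, all exchangeable data and every $\varphi\in(0,1)$,
\[
\E\left[\frac{M\,(1-\delta/\varphi)_+}{\max\{(n\psi+1)/(n+1),\ \varphi\}}\right]\le1 .
\]
\end{lemma}

\begin{proof}
Fix the $n+1$ points, and let $M_j,\psi_j,\delta_j$ be the values obtained when point $j$ is the test point. Put $A=\{j:M_j=1,\ \delta_j<\varphi\}$, $s=|A|$ and $F=\varphi(n+1)$. By exchangeability it suffices to show, for $s\ge1$, that
\[
\sum_{j\in A}\frac{1-\delta_j/\varphi}{\max\{n\psi_j+1,F\}}\le1 .
\]
For $j\in A$, let $e_j$ count the $i\in A\setminus\{j\}$ for which the fit without $i$ and the fit without both $i$ and $j$ differ at $X_i$. Every other $i\in A\setminus\{j\}$ counts as a miss in $\psi_j$, so $n\psi_j+1\ge s-e_j$. Counting pairs gives $\sum_{j\in A}e_j\le n\sum_{i\in A}\delta_i$. Since $1/\max\{s-e,F\}\le1/s+e/(sF)$ for $e\ge0$, the sum is at most
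\[
\frac1s\sum_{j\in A}\Big(1-\frac{\delta_j}\varphi\Big)+\frac n{sF}\sum_{i\in A}\delta_i\le1 .\qedhere
\]
\end{proof}

\textbf{Parameters.} Let $L=\lfloor\log_2(1/\beta)\rfloor-1$ and $\varphi=\kappa/2$. Let $m=2^{l_0}$ be the smallest power of two with $m\ge8\varphi^{-2}\log(1/\beta)$, so that $m\lesssim L$. If $q$ is at most a constant multiple of $L$, then Theorem~\ref{thm:gap} already gives the bound, with $L+1\le q$ fits. The same holds if $\beta$ is at least a constant. We may therefore assume that $l_0<L$ and that there is an integer $R\ge4/\varphi$ with $R\asymp q/L$ and $(2R+1)(m+L)+1\le q$.

\textbf{The Procedure.} One \emph{replicate} orders the calibration indices uniformly at random. Let $K_l$ be the first $2^l$ indices, and let $g_l$ be the miss indicator of the rule fitted without $K_l$. Compute
\[
U^\circ=\frac1m\sum_{i\in K_{l_0}}\I\{Y_i\notin C(D^{-i},X_i)\}+\Gamma,\qquad \Gamma=\sum_{l=l_0+1}^L\big(\avg_{K_l}g_l-\avg_{K_{l-1}}g_l\big),
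\]
and let $U$ be $U^\circ$ clipped to $[-1,2]$. This takes at most $m+L$ fits. Run independent replicates $U_1,\dots,U_{2R}$. Let $\hat p$ be the mean of the first $R$, clipped to $[\varphi,1]$, and put
\[
\eta_r=\frac{U_r-\hat p}{\hat pR},\qquad W=\min\Big\{\frac1\varphi,\ \frac1{\hat p}\prod_{r=R+1}^{2R}(1-\eta_r)\Big\}.
\]
Note that $|\eta_r|\le1/2$. Finally, let $\hat\delta$ be the average of the summands of $\delta$ over an independent uniform subset of $m$ indices. Report
\[
\ta=\frac{\Lambda}{\chi W},\qquad \chi=(1-4\hat\delta/\varphi)_+,\qquad \Lambda=\Big(1+\frac{2\beta}\varphi\Big)\Big(1+\frac\beta{\varphi^2}\Big).
\]

\textbf{Validity.} Here the symmetric rule is arbitrary. We use the following result of Hoeffding \citep{hoeffding1963}: the mean of $j$ draws without replacement from a population in $[0,1]$ is sub-Gaussian with variance proxy $1/(4j)$.

Given $D_n$ and $K_L,\dots,K_l$, the set $K_{l-1}$ is a uniform half of $K_l$. So, given $D_n$, the sum $\Gamma$ is centered and sub-Gaussian with variance proxy at most $1/(2m)$. Hence $\E[U^\circ\mid D_n]=\psi$, and $\psi':=\E[U\mid D_n]$ satisfies
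\begin{equation}\label{eq:psi}
|\psi'-\psi|\le\E\big[(|\Gamma|-1)_+\mid D_n\big]\le\int_1^\infty2e^{-mx^2}\,dx\le\beta .
\end{equation}
If $\psi'>0$, then the independence of the replicates and the inequality $xe^{1-x}\le1$ give
\[
\E\Big[\frac1{\hat p}\prod_{r>R}(1-\eta_r)\ \Big|\ D_n,\hat p\Big]=\frac1{\hat p}\Big(1-\frac{\psi'-\hat p}{\hat pR}\Big)^R\le\frac{e^{1-\psi'/\hat p}}{\hat p}\le\frac1{\psi'} .
\]
Moreover $W\le1/\varphi$, and $(n\psi+1)/(n+1)\le\psi+1/n\le\psi'+2\beta$. It follows that
\[
\E[W\mid D_n]\le\frac1{\max\{\psi',\varphi\}}\le\frac{1+2\beta/\varphi}{\max\{(n\psi+1)/(n+1),\varphi\}} .
\]
Given the data, $\hat\delta$ deviates from $\delta$ by $\varphi/4$ in a given direction with probability at most $e^{-m\varphi^2/8}\le\beta$. If $\delta\ge\varphi/2$, the conditional mean of $\chi$ is thus at most $\beta$. If $\delta<\varphi/2$, we use $\chi\le1-\hat\delta/\varphi+\varphi^{-1}\I\{\hat\delta>\varphi\}$. In both cases
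\[
\E[\chi\mid D_n,X_{n+1}]\le(1-\delta/\varphi)_++\beta/\varphi .
\]
Since $\chi$ and $W$ are independent given the data, Lemma~\ref{lem:loo} yields $\E[M\chi W]\le\Lambda$. This is \eqref{eq:valid}.

\textbf{Coverage Gap.} Now let the pair be regular, and write $\mu_0=\mu(D_n)$. We first recall the argument of \citep{rogers1978} for
\begin{equation}\label{eq:rw}
\E(\psi-\mu_0)^2\lesssim\beta .
\end{equation}
Let $\gamma_i=\I\{Y_i\notin C(D^{-i},X_i)\}-\mu(D^{-i})$. For $j\ne i$, let $\gamma_i^j$ be the same quantity with $Z_j$ also deleted. It does not depend on $Z_j$, so $\E[\gamma_i^j\gamma_j]=0$. Hence $|\E\gamma_i\gamma_j|\le\E|\gamma_i-\gamma_i^j|\le2\beta$, and $\E(n^{-1}\sum_i\gamma_i)^2\le1/n+2\beta$. Together with $\E(\mu(D^{-i})-\mu_0)^2\le\beta$, this gives \eqref{eq:rw}.

Next, put $g_{L+1}=0$ and $\xi_l=g_l-g_{l+1}-\int(g_l-g_{l+1})\,dP$. Rearranging $\Gamma$ gives
\[
U^\circ-\mu_0=\frac1m\sum_{i\in K_{l_0}}\big(\I\{Y_i\notin C(D^{-i},X_i)\}-g_{l_0}(Z_i)\big)+\Big(\int g_{l_0}\,dP-\mu_0\Big)+\sum_{l=l_0}^L\avg_{K_l}\xi_l .
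\]
The first two terms lie in $[-1,1]$, and each has mean absolute value at most $\beta m$. By Lemma~\ref{lem:nested}, the third has second moment at most $6(\beta L+2^{-L})$. Clipping does not increase the distance to $\mu_0$, so $\E(U-\mu_0)^2\lesssim\beta L$.

Let $\bar U$ be the mean of the last $R$ replicates, and put
\[
\Theta=(\hat p-\mu_0)^2+(\bar U-\mu_0)^2+\sum_{r>R}\eta_r^2 .
\]
By \eqref{eq:psi} and \eqref{eq:rw},
\[
\E(\bar U-\mu_0)^2=\E(\psi'-\mu_0)^2+\E\Var(U\mid D_n)/R\lesssim\beta+\beta L/R .
\]
The same bound holds for $\hat p$, and $\E\sum_{r>R}\eta_r^2\le\E(U_{2R}-\hat p)^2/(\varphi^2R)\lesssim\beta L/R$. Thus $\E\Theta\lesssim\beta+\beta L/R$.

Suppose that $\Theta$ is below a small constant depending on $\kappa$. Since $\sum_{r>R}\eta_r=(\bar U-\hat p)/\hat p$, \eqref{eq:prod} gives $\hat p\prod_{r>R}(1-\eta_r)^{-1}=\bar U+O(\Theta)$. This number lies in $(\varphi,1)$ because $\mu_0\in[2\varphi,1-2\varphi]$, so it equals $\min\{1/W,1\}$. For larger $\Theta$ we use $|\min\{1/W,1\}-\bar U|\le2$. In all cases,
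\[
|\min\{1/W,1\}-\bar U|\lesssim\Theta .
\]
By \eqref{eq:cap}, $0\le\ba-\min\{1/W,1\}\le\Lambda-1+4\hat\delta/\varphi$, and the right side has mean $O(\beta)$. Finally, $\E\psi=\E\mu(D_{n-1})$, so \eqref{eq:psi} gives $|\E\bar U-\E\mu_0|\le2\beta$. Altogether, $\GAP\lesssim\beta+\beta L/R\asymp\beta(1+L^2/q)$. \qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:minimax}}\label{app:lower}

Fix a valid $q$-fit procedure, and let $g$ be the supremum of its gap over regular pairs. We use four labels and identify a countable subset of the features with $\mathbb N$. Put $V=\min\{1/\ta,16\}$. Then
\[
\ba+\frac V{16}-\frac12\ge\frac{(V-4)^2}{288}.
\]
Indeed, for $1/16\le\ta\le1$ the left side equals $(V-4)^2/(16V)$. Otherwise it is at least $1/2$, while $(V-4)^2\le144$.

Suppose that $\P(M=1)=1/4$, that $M$ is independent of $\ta$, and that $\E\ba\le1/4+g$. Validity gives $\E V\le4$. Taking expectations above, we obtain
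\begin{equation}\label{eq:flat}
\E(V-4)^2\le288g,\qquad \E V\ge4-16g .
\end{equation}

\subsection{The Term $\beta$}

Let $X$ be uniform on $B=\lceil1/\beta\rceil$ values. Let $Y$ be uniform on $\mathbb Z_4$ and independent of $X$. Let $C(D,x)$ contain every label except $-\sum_{i:X_i=x}Y_i$. This pair is regular with $\mu\equiv1/4$, and $M$ is independent of $\ta$. So \eqref{eq:flat} holds.

Let $\mathcal B$ be the multiset of all $n+1$ points and put $\bar M=\E[M\mid\mathcal B]$. Group the points by feature. Then $\bar M$ is the fraction of points in groups whose labels sum to zero. If the group sizes are $N_x$, then
\[
\Var(\bar M)=\frac3{16}\,\E\sum_x\Big(\frac{N_x}{n+1}\Big)^2\ge\frac3{16B}.
\]
A uniform ordering of a fixed multiset is exchangeable. So validity gives $\Psi:=1-\E[MV\mid\mathcal B]\in[0,1]$, and \eqref{eq:flat} gives $\E\Psi\le4g$. Since $4\bar M-1=-\Psi-\E[M(V-4)\mid\mathcal B]$,
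\[
\frac3B\le16\Var(\bar M)\le2\E\Psi+2\E(V-4)^2\le584g .
\]
Hence $g\gtrsim\beta$. For a constant rule of size $3$, the same argument applies with $\Var(\bar M)=3/(16(n+1))$. This proves the last claim of Remark~\ref{rem:size}.

\subsection{The Term $\beta\log^2(1/\beta)/q$}

By the previous part, we may assume that $\beta$ is below an absolute constant. Put
\[
\nu=\beta/2,\qquad K=\lfloor1/\beta\rfloor,\qquad H=\sum_{\sqrt K<u\le K}\frac1u .
\]
Then $H\asymp\log(1/\beta)$ and $H\le\sqrt K$. For $0\le t\le\sqrt K/2$, let $\theta_u=t/u$ if $\sqrt K<u\le K$, and $\theta_u=0$ otherwise. Thus $0\le\theta_u\le1/2$.

\textbf{A Random Instance.} Let $N$ be large, and let $\mathcal S$ be a uniform $N$-element subset of $\{1,\dots,N^2\}$. Independently for each $x\le N^2$, draw a \emph{depth} $u(x)$ and a \emph{final size} $\tau(x)$ as follows. The depth takes each value $1,\dots,K$ with probability $\nu$, and is $0$ otherwise. If $u(x)=0$, then $\tau(x)=2$. Otherwise $\tau(x)$ is uniform on $\{1,3\}$. All other features have depth $0$.

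The feature $X$ is uniform on $\mathcal S$. Given a feature with depth $u$ and final size $\tau$, the labels $1,2,3,4$ have probabilities
\[
\tfrac1{16}\big(13-\tau-(2-\tau)\theta_u,\ \ 1+(2-\tau)\theta_u,\ \ 1,\ \ 1+\tau\big).
\]
Two properties follow by inspection. After averaging over $\tau$, the label has law $(11,1,1,3)/16$ for every $u$ and $t$. Also,
\begin{equation}\label{eq:miss}
\P(Y>\tau\mid u,\tau)=\tfrac14+\tfrac1{16}\theta_u\I\{\tau=1\}.
\end{equation}

For a dataset $D$ with at most $n$ points, let $k(D)$ be $n$ minus the number of distinct features of $D$ that lie in $\mathcal S$. Define the symmetric size rule
\[
\cT(D,x)=\begin{cases}\tau(x)&\text{if $u(x)>k(D)$ and $x$ is not a feature of $D$},\\ 2&\text{otherwise.}\end{cases}
\]
For larger datasets let $\cT\equiv2$. The prediction set is $\{1,\dots,\cT(D,x)\}$.

Every fit has miscoverage in $[1/8,1/2]$. For datasets of at most $n$ points, adding a point changes the size only at that point's feature and at the features of one positive depth. By the law of large numbers, the instance is therefore regular with probability $1-o(1)$. Here and below, $o(1)$ refers to $N\to\infty$ with everything else fixed.

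\textbf{An Idealized Experiment.} Consider the experiment in which $X_1,\dots,X_{n+1}$ are distinct uniform elements of $\{1,\dots,N^2\}$, and $k(D)$ is computed with $\{X_1,\dots,X_{n+1}\}$ in place of $\mathcal S$. Write $\E_t$ for expectation in this experiment, including the random depths and final sizes.

It can be coupled with the real experiment so that they agree with probability $1-o(1)$. Indeed, the real features are distinct with probability $1-o(1)$. Given them, the rest of $\mathcal S$ is uniform and independent of the idealized run. That run submits at most $qn$ features in datasets of size at most $n$. The chance that one of them lies in the rest of $\mathcal S$ is $O(qn/N)$.

Since $V$ and $\ba$ are bounded, validity and the gap bound carry over up to $o(1)$. In the idealized experiment the deployed size is $\tau(X_{n+1})$. Let $\vartheta$ be the value of $\frac1{16}\theta_u\I\{\tau=1\}$ at $X_{n+1}$. By \eqref{eq:miss},
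\begin{equation}\label{eq:alt}
\E_t\big[(\tfrac14+\vartheta)V\big]\le1+o(1).
\end{equation}
At $t=0$, the miss indicator has mean $1/4$ and is independent of $\ta$. So \eqref{eq:flat} holds under $\E_0$, with $g+o(1)$ in place of $g$.

\textbf{The Information in One Fit.} Say that a fit on $D$, with $|D|\le n$, \emph{exposes} calibration point $i$ if $X_i$ is not a feature of $D$ and $u(X_i)>k(D)$. Consider the following transcript. It starts with the procedure's randomness, $D_n$, $X_{n+1}$, and the values $(u,\tau)$ at all features other than $X_1,\dots,X_n$. For each fit it then records the newly exposed points and their values $(u,\tau)$. This transcript determines all returned functions, as well as $V$ and $\vartheta$. Let $Q_t$ be its law. We claim that
\begin{equation}\label{eq:kl}
\mathrm{KL}(Q_0\,\|\,Q_t)\le4\nu qt^2 .
\end{equation}

The law of the initial part does not depend on $t$, and under it the calibration depths are independent of the labels. Given the transcript so far, the unexposed points have independent values $(u,\tau)$. The depth of such a point has its prior law conditioned on an event of the form $\{u\le k'\}$. This law does not depend on $t$. The conditioning event contains $\{u=0\}$, which has probability at least $1/2$, so each positive depth has conditional probability at most $2\nu$.

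Only the law of $\tau$ given $(u,Y)$ depends on $t$. For $u\ge1$, the probability of $\tau=1$ is $(12-\theta_u)/22$ if $Y=1$ and $(1+\theta_u)/2$ if $Y=2$. It is free of $t$ for the other labels. In each case the divergence from $t=0$ to $t$ is at most $\theta_u^2$.

A dataset with $k(D)=k$ omits exactly $k+1$ of the features $X_1,\dots,X_{n+1}$. So this fit contributes at most
\[
(k+1)\cdot2\nu\sum_{u>k}\frac{t^2}{u^2}\le4\nu t^2
\]
to the chain rule for the divergence. This proves \eqref{eq:kl}.

\textbf{Conclusion.} Fix $t$, and regard $\vartheta$ and $\Phi=(\frac14+\vartheta)(V-4)$ as functions of the transcript. The law of $\vartheta$ is the same under $Q_0$ and $Q_t$, with
\[
\E\vartheta=\nu tH/32,\qquad \E\vartheta^2\le\nu t^2 .
\]
We suppress $o(1)$ terms. Then \eqref{eq:alt} reads $4\E\vartheta\le-\E_t\Phi$. By \eqref{eq:flat} and Cauchy--Schwarz,
\[
-\E_0\Phi\le4g+\sqrt{288\,g\,\nu t^2}.
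\]
Let $h^2=\int(\sqrt{dQ_t}-\sqrt{dQ_0})^2$, which is at most $\mathrm{KL}(Q_0\|Q_t)$. We have $|\Phi|\le|V-4|\le12$ and
\[
dQ_t-dQ_0=2\sqrt{dQ_0}\,\big(\sqrt{dQ_t}-\sqrt{dQ_0}\big)+\big(\sqrt{dQ_t}-\sqrt{dQ_0}\big)^2 .
\]
Therefore $|\E_t\Phi-\E_0\Phi|\le2h\sqrt{288g}+12h^2$. Combining these bounds with \eqref{eq:kl} and letting $N\to\infty$, we obtain
\[
\nu tH/8\le C_0\,(g+\nu qt^2)
\]
for an absolute constant $C_0\ge1$. The choice $t=H/(16C_0q)$ is allowed because $H\le\sqrt K$. It gives
\[
g\ge\frac{\nu H^2}{256\,C_0^2\,q}\gtrsim\frac{\beta\log^2(1/\beta)}q .
\]
Together with $g\gtrsim\beta$, this proves the lower bound. \qed

\section{Proof of Proposition~\ref{prop:traversal}}\label{app:traversal}

\begin{proof}
Fix $D_n$ with no label equal to $1$, and fix a test feature $x$. For $y\in\{3,\dots,K\}$, let $\mathcal B_y$ be the multiset $D_n\cup\{(x,y)\}$. Let $\cT_y(D',\cdot)\equiv1$ if $D'$ is $\mathcal B_y$ with one point of label $2$ removed, and let $\cT_y(D',\cdot)\equiv2$ otherwise. This size rule is symmetric.

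Under a uniform ordering of $\mathcal B_y$, the rule $\cT_y$ always misses the test label. Either hypothesis then forces $\ba=1$ almost surely. In particular, this holds on the input $(D_n,x)$, which has positive probability.

Now run the procedure on $(D_n,x)$ with $\cT\equiv2$. A dataset $D'$ distinguishes $\cT_y$ from this rule only if the multiset difference $D'\setminus D_n$ is $\{(x,y)\}$. So each fit distinguishes at most one of the $K-2$ rules $\cT_y$. Since $q<K-2$, for every value of the procedure's randomness the run coincides with the run on some $\cT_y$. Outside a finite union of null sets, it therefore reports $\ba=1$.
\end{proof}

\end{document}
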